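# On the Price of Continuity in Sparse Attention: Matching Top-$k$ Takes $k+d$ Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse attention usually takes one of two forms. A fixed mask is stable but may discard most of the attention mass, while Top-$k$ selection minimizes the Jensen–Shannon (JS) loss but jumps when scores cross. This paper asks what it costs to be both adaptive and continuous under a hard budget of $M$ tokens. We first show that, for every sufficiently long sequence of keys in general position in $\mathbb R^d$, rules continuous in the query can match Top-$k$ to arbitrary accuracy if and only if $M\ge k+d$. An explicit rule attains this budget with excess loss $\epsilon$ and Lipschitz constant $12d/\epsilon$, whatever the budget and the sequence length $L$. Below the threshold, the fraction of the Top-$k$ mass that can be guaranteed is exactly $(M-d)_+/k$. We next show that the optimal worst-case excess over Top-$M$ under a Lipschitz constraint $K$ has order $\min\{1,d/M+1/K\}$, up to a factor $\log L$ on the term $d/M$. Finally, when the keys also vary, we find the minimax JS loss in closed form. It jumps to its maximum $\log2$ once the Top-$k$ truncation mass may exceed $1-k/M$.

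## 1 Introduction

Sparse attention lets each query read only $M$ of the $L$ available values. Fan and Tan [1] showed that its JS loss is an increasing function $f(\alpha)$ of the discarded mass $\alpha$, so Top-$M$ selection loses the least. Their Lipschitz analysis, however, is restricted to fixed supports, because input-dependent selection introduces discontinuities. The restriction is expensive: in their GPT-2 experiment with $M=32$, Top-$M$ discards $0.20$ of the mass and a fixed window discards $0.63$. This raises a question. Is the discontinuity a defect of one selection rule, or must every continuous sparse rule lose more information than Top-$M$?

We show that the extra loss is unavoidable and that the head dimension determines it. In a continuous rule, a departing token occupies a slot until its weight reaches zero. A query with $d$ degrees of freedom can force $d$ such exchanges at once, and a suitable rule never needs more. Our contributions are the following.

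- **Exact budget.** Matching Top-$k$ continuously takes $k+d$ tokens. Necessity holds for every long key sequence in general position, not only for a worst-case one.
- **Loss below the threshold.** A budget $M\le k+d$ guarantees exactly the fraction $(M-d)_+/k$ of the Top-$k$ mass. For $d\ll M$, the excess JS loss over Top-$M$ is asymptotically $d/(2M)$ bits.
- **Stability trade-off.** We determine the optimal excess under a Lipschitz constraint up to one logarithm, and up to constants in two regimes.
- **Moving keys.** We compute the exact minimax loss of rules that are continuous in all the scores, and give an adaptive layer whose Lipschitz constant is free of $M$ and $L$.

Section 2 discusses earlier work. Section 3 treats continuity in the query, and Section 4 treats Lipschitz constraints and moving keys. Section 5 draws design consequences, and Section 6 lists what remains open. All proofs are in the appendices.

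## 2 Related Work

### 2.1 Information Loss and Smooth Selection

The loss from truncating a single attention row is known in total variation [2] and in JS divergence [1]. Those identities do not constrain how the support moves between rows. Tran Huu et al. [3] study the switching surfaces of Top-$k$ routers and propose smoothing near them. Admitting every nearly tied token gives no worst-case budget, since all scores tie at the zero query. Sparsemax [4] and regularized Top-$k$ operators [5] likewise become dense at ties.

Epasto et al. [6] find optimal trade-offs between approximation and Lipschitz continuity for soft-max functions, without a cardinality constraint. Goldberg et al. [7] study the smoothness of the marginals of a random $k$-set. We require the realized weights to be both sparse and continuous.

### 2.2 Topological Obstructions

Best nonlinear approximation is often discontinuous [8]. The closest quantitative results we know concern rounding. The space $\mathbb R^d$ can be partitioned into bounded cells so that each small ball meets at most $d+1$ of them, and $d+1$ is optimal [9, 10]. This fact, which goes back to Lebesgue's covering theorem, is essentially the case $k=1$ of our threshold. Blending the Top-$k$ sets of neighboring cells gives a budget of $k(d+1)$. We reduce this product to the sum $k+d$, prove the sum optimal, and quantify the loss at smaller budgets.

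### 2.3 Tools

Besides Brouwer's fixed-point theorem, we borrow three ideas.

- **Staggered grids and greedy choice.** Staggering grids so that a point is near the boundary of at most $d$ of them is the Kolmogorov–Ostrand device [11]. We combine it with the one-exchange stability of greedy assignment, familiar from online matching [12].
- **Memoryless shifts.** Exponential perturbations make near-ties rare, as in the graph decompositions of Miller, Peng and Xu [13].
- **Subtracting a threshold.** Our tail estimates for thresholded weights follow the pattern of those for frequent-item summaries [14].

## 3 Continuity in the Query: Exact Budget and Excess Loss

We first extend the closed-form divergence to general sparse weights. We then give the construction, the matching obstruction, and the loss when the budget is too small.

### 3.1 Notation and Problem Formulation

A *head* is a list of keys $a_1,\dots,a_L\in\mathbb R^d$. A query $x\in\mathbb R^d$ has scores $s_j(x)=\langle a_j,x\rangle$ and dense weights $p=p(x)=\operatorname{softmax}(s(x))$. We normalize $\|a_j\|_2\le1$. This amounts to rescaling the query and affects only Lipschitz constants.

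Write $s_{(i)}$ and $p_{(i)}$ for the $i$-th largest entries. For $k\le L$, the Top-$k$ retained mass and truncation mass are
$$m_k=\sum_{i\le k}p_{(i)},\qquad \alpha_k=1-m_k .$$
For $S\subseteq[L]$, let $p(S)=\sum_{j\in S}p_j$, and let $p^S$ be $p$ conditioned on $S$. Logarithms are natural.

**Definition 3.1 (Sparse rule and excess loss).** An *$M$-sparse rule* is a map $\Phi:\mathbb R^d\to\Delta^{L-1}$ with $|\operatorname{supp}\Phi(x)|\le M$ for all $x$. It may depend arbitrarily on the keys. It is *$K$-Lipschitz* if $\|\Phi(x)-\Phi(x')\|_1\le K\|x-x'\|_2$. Its excess over Top-$k$ is
$$\operatorname{Exc}_k(\Phi)=\sup_x\big[D_{\rm JS}(p(x)\|\Phi(x))-f(\alpha_k(x))\big],$$
where
$$f(\alpha)=\log2+\tfrac{1-\alpha}2\log(1-\alpha)-\tfrac{2-\alpha}2\log(2-\alpha).$$

By [1], $D_{\rm JS}(p\|p^S)=f(1-p(S))$. The function $f$ is increasing and convex, with $f(0)=0$, $f(1)=\log 2$ and $f'(0)=\frac12\log2$.

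*Remark 3.2 (Scope).* The budget counts values read, not scores computed. Continuity of the weights is equivalent to continuity of the output for every choice of values. Rules that inspect the values in order to hide jumps in their weights are outside this model.

### 3.2 Two-Sided Jensen–Shannon Bounds

A rule of the form $p^{S(x)}$ is continuous only if $S$ is constant. An adaptive continuous rule must therefore distort the retained weights, and the closed form becomes a pair of inequalities.

**Lemma 3.3.** Let $p,q\in\Delta^{L-1}$ and $\mu,\rho\in[0,1]$.

(a) $D_{\rm JS}(p\|q)\ge f(1-p(\operatorname{supp}q))$.

(b) If $\mu q\le p$ entrywise, then $D_{\rm JS}(p\|q)\le f(1-\mu)$.

(c) The function $m\mapsto f(1-\rho m)-f(1-m)$ is nondecreasing on $[0,1]$, and hence is at most $f(1-\rho)$.

### 3.3 A Lipschitz Rule with Budget $k+d$

We give each of $k$ slots its own rounded copy of the query, using $k$ staggered grids. The slots choose tokens greedily, one after another. A small step along one coordinate changes the copy held by only one slot, and so exchanges at most one token. Interpolating across $d$ coordinates then involves at most $d$ extra tokens.

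**Theorem 3.4 (Sufficiency).** For every head, every $k\in[L]$ and every $\epsilon\in(0,1]$, there is a $(k+d)$-sparse, $(12d/\epsilon)$-Lipschitz rule such that
$$e^{-\epsilon}m_k(x)\,\Phi(x)\le p(x)\qquad\text{for all }x\in\mathbb R^d.$$
In particular, $\operatorname{Exc}_k(\Phi)\le f(1-e^{-\epsilon})\le\epsilon$.

The theorem needs no score gap, no general position and no bound on the query.

### 3.4 An Obstruction for Every Head

Let $\kappa_k=\min_{\|x\|_2=1}s_{(k)}(x)$. This number is positive exactly when every open halfspace bounded by a hyperplane through the origin contains at least $k$ keys. Translating all keys leaves $p$ unchanged, so the origin may be chosen freely. The next result does not use the normalization of the keys.

**Theorem 3.5 (Necessity).** Suppose $\kappa_k>0$, and let $R>0$. For every $M$-sparse rule continuous on the ball $\|x\|_2\le R$, some query in that ball satisfies
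$$p(\operatorname{supp}\Phi(x))\le m_{(M-d)_+}+Me^{-R\kappa_k}p_{(k)} .$$

At that query, the rule keeps essentially no more than Top-$(M-d)$ would. Together, the two theorems give the exact threshold.

**Corollary 3.6 (Exact budget).** Suppose $L\ge(d+1)(k+d)$ and no $d+1$ keys lie on a common affine hyperplane. Continuous $M$-sparse rules with $\operatorname{Exc}_k(\Phi)\le\epsilon$ exist for every $\epsilon>0$ if and only if
$$M\ge k+d .$$

### 3.5 Information Loss Below the Threshold

For a given head, the best guaranteed fraction of the Top-$k$ mass is
$$\rho^*=\sup_\Phi\inf_x\frac{p(\operatorname{supp}\Phi(x))}{m_k(x)} .$$
Here and in the next theorem, $\Phi$ ranges over continuous $M$-sparse rules.

**Theorem 3.7 (Price of continuity).** Let $M\le k+d$ and $\rho=(M-d)_+/k$.

(a) Every head has $\rho^*\ge\rho$, and some head with $L=k+d$ has $\rho^*=\rho$.

(b) The worst-case excess satisfies
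$$f\Big((1-\rho)\frac{k}{k+d}\Big)\le\sup_{\rm heads}\inf_\Phi\operatorname{Exc}_k(\Phi)\le f(1-\rho).$$

(c) Let the keys be i.i.d. $N(0,I_d)$, and restrict queries to a ball $\|x\|_2\le R$. For fixed $k,M,d$ and $R>0$, we have $\rho^*\to\rho$ in probability as $L\to\infty$.

For $k=M\ge d$, part (b) places the excess between $f(d/(M+d))$ and $f(d/M)$. It therefore equals
$$(1+o(1))\,\frac{d\log2}{2M}\qquad\text{as }d/M\to0 .$$
In part (c), each query sees i.i.d. logits, as in the mean-field model of [1]. The worst-case fraction is thus also the limiting fraction for random heads.

## 4 Stability Bounds: Fixed and Moving Keys

Continuity in the query can be strengthened in two ways. One can prescribe the Lipschitz constant, or one can let the keys vary as well.

### 4.1 Fixed Keys and a Prescribed Lipschitz Constant

Let $\mathcal E(M,d,K,L)=\sup\inf\operatorname{Exc}_M(\Phi)$. The supremum is over heads in $\mathbb R^d$ with more than $M$ and at most $L$ keys. The infimum is over $K$-Lipschitz $M$-sparse rules.

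**Theorem 4.1 (Budget–stability trade-off).** There are absolute constants $c,C>0$ such that, for all $K\ge1$ and $L\ge2M$,
$$c\min\Big\{1,\ \frac dM+\frac1K\Big\}\le\mathcal E(M,d,K,L)\le C\min\Big\{1,\ \frac dM+\frac dK,\ \frac{d\log L}M+\frac1K\Big\}.$$

The excess is therefore $\Theta(1/K)$ when $K\le M/(d\log L)$, and $\Theta(\min\{1,d/M\})$ when $K\ge M$. The last upper bound comes from a simple rule. It adds a fixed random bias to each score, keeps the top $M$ tokens, and fades out those just above the cutoff.

### 4.2 Moving Keys

For a fixed nonzero query, unrestricted keys realize every score vector. We therefore consider *score rules*: continuous maps $\Phi:\mathbb R^L\to\Delta^{L-1}$ with support size at most $M$. For $a\in(0,1]$, define
$$\Psi(a)=\inf_\Phi\ \sup_{s:\ \alpha_k\le a}D_{\rm JS}(\operatorname{softmax}(s)\|\Phi(s)).$$

**Theorem 4.2 (Closed-form minimax loss).** For all $1\le k\le M<L$,
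$$\Psi(a)=\begin{cases}f\Big(\dfrac{M}{M-k+1}\,a\Big),&0<a<1-k/M,\\[2mm] \log2,&1-k/M<a\le1.\end{cases}$$

Below the critical value, continuity multiplies the truncation mass by exactly $M/(M-k+1)$. Above it, the minimax loss jumps to the largest possible value. For $k=M$, every score rule loses almost everything on some row where Top-$M$ loses almost nothing.

A slightly larger multiplier can be attained with a Lipschitz constant independent of $M$ and $L$.

**Proposition 4.3 (A stable adaptive layer).** Fix $\lambda\in(0,1)$. Let $r_j=(p_j-p_{(M)})_+$ and $\nu=\|r\|_1$, and set
$$\Phi(s)=\frac{r+(\lambda-\nu)_+e_1}{\max\{\nu,\lambda\}} .$$
This rule is $M$-sparse and $(4/\lambda)$-Lipschitz from $\ell_\infty$ to $\ell_1$. For every $k<M$,
$$D_{\rm JS}(p\|\Phi)\le f\Big(\frac M{M-k}\alpha_k\Big)\qquad\text{whenever}\quad\frac M{M-k}\alpha_k\le1-\lambda .$$
Suppose the token embeddings $X_t$ have norm at most $\gamma$, the three projections have spectral norm at most $C_W$, and scores are scaled by $d^{-1/2}$. Then, in the norm $\max_t\|X_t\|_2$, the attention layer has Lipschitz constant at most
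$$C_W+\frac{8\gamma^2C_W^3}{\lambda\sqrt d}.$$

The bound in [1] is $C_W+M\gamma^2C_W^3/\sqrt d$ and requires a fixed support. For fixed supports, the factor $M$ can already be removed by the standard $\ell_\infty\to\ell_1$ softmax estimate [15]. Proposition 4.3 removes it for an adaptive support.

### 4.3 Comparing the Two Regimes

Table 1 collects the results. A modest surplus of tokens suffices when only the query moves, but no budget below $L$ matches Top-$k$ on all rows when the keys move too.

| | Fixed keys | Moving keys |
|---|---|---|
| Budget to match Top-$k$ on all rows | $k+d$ | $L$ |
| Worst-case excess over Top-$M$ | $\sim\frac{d\log 2}{2M}$ for $d\ll M$ | $\log2$ |
| Exact constant | Retained fraction $(M-d)_+/k$ | Truncation multiplier $M/(M-k+1)$ below the jump |

*Table 1: The cost of continuity in the two regimes.*

## 5 Architectural Implications

### 5.1 Budget and Head Width

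A continuous sparse head needs a budget well above its dimension. For $d=128$ and $M=2048$, the worst-case excess lies between $0.020$ and $0.023$ nats. For $M\le d$, no positive fraction of the Top-$M$ mass can be guaranteed over all heads. A budget $M=\sqrt L$, the scaling proposed in [1], stays in that range until $L>d^2$.

### 5.2 Routers and Fallback Tokens

If a linear router has affinely independent expert embeddings, its input reaches every score vector up to a common shift. Theorem 4.2 then applies even though the embeddings are fixed. Every continuous gate with a hard budget $M<L$ has inputs on which it misses almost all the softmax mass. The designer can only choose where this happens. Proposition 4.3 confines such failures to rows with little mass above the cutoff $p_{(M)}$, and sends those rows to a fallback token.

## 6 Conclusion and Open Problems

With fixed keys, continuity costs $d$ tokens. With moving keys, it multiplies the truncation mass by $M/(M-k+1)$ up to a critical value, beyond which no nontrivial guarantee survives.

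Two quantitative gaps remain. Theorem 4.1 leaves a factor of order at most $\min\{d,\log L\}$ when $M/(d\log L)<K<M$. Theorem 3.7(b) does not identify the leading constant when $d$ is comparable to $k$. Our guarantees are also uniform over queries, and we have not measured how often trained models visit the queries at which the obstruction occurs.

## Appendix A. Proof of Lemma 3.3

We have $f(\alpha)=D_{\rm JS}((1-\alpha,\alpha)\|(1,0))$. Part (a) is the data-processing inequality for the map that records membership in $\operatorname{supp}q$.

For (b), write $p=\mu q+(1-\mu)q'$ with $q'$ a distribution. The channel with rows $q,q'$ sends $(\mu,1-\mu)$ to $p$ and $(1,0)$ to $q$. Data processing gives the claim.

For (c), since $f'(1-v)=\frac12\log(1+1/v)$,
$$f(1-\rho m)-f(1-m)=\int_\rho^1\frac m2\log\Big(1+\frac1{mv}\Big)dv .$$
The integrand is nondecreasing in $m$, because $\log(1+z)\ge z/(1+z)$. ∎

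## Appendix B. Proofs for Continuity in the Query

### B.1 Proof of Theorem 3.4

**Step 1: Greedy choice is stable.** Give each of $k$ slots a linear order on $[L]$. Let the slots, in turn, take their best unclaimed token. We claim that changing one slot's order changes the final set by at most one exchange.

Just after that slot, the two runs hold sets $C\cup\{a\}$ and $C\cup\{b\}$. If $a=b$, they agree from then on. Otherwise, let $c$ be the next slot's best token outside $C$. If $c\notin\{a,b\}$, both runs take $c$. If $c=a$, the second run takes $a$, so both new sets contain $C\cup\{a\}$. The case $c=b$ is symmetric. In every case the sets still differ by at most one exchange, and induction proves the claim.

**Step 2: Staggered grids.** Put $h=\epsilon/(2k\sqrt d)$. For $z\in\mathbb Z^d$ and $i\in[k]$, obtain $\pi_i(z)$ by rounding each coordinate down to an integer congruent to $i$ modulo $k$. Slot $i$ orders tokens by their scores at the query $h\pi_i(z)$, breaking ties by index. Let $S(z)$ be the resulting $k$-set.

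A step $z\to z+e_c$ changes $\pi_i(z)$ only for $i\equiv z_c+1\pmod k$. By Step 1, it changes $S(z)$ by at most one exchange.

**Step 3: Interpolation.** Take the Kuhn triangulation of $\mathbb R^d$. Its simplices have vertices $z^0\in\mathbb Z^d$ and $z^i=z^{i-1}+e_{\sigma(i)}$, where $\sigma$ is a permutation of $[d]$. With $\lambda_z$ its piecewise linear hat functions, define
$$\Phi(x)=\sum_z\lambda_z(x/h)\,p(x)^{S(z)} .$$
This rule is continuous. The vertices of a simplex form a path of $d$ unit steps, so their sets together contain at most $k+d$ tokens.

**Step 4: Retained mass.** Let $z$ be a vertex of a simplex containing $x/h$. Then $\|h\pi_i(z)-x\|_2\le hk\sqrt d=\epsilon/2$ for every $i$. Each slot preferred its token to every token outside $S(z)$. Hence, at $x$,
$$p_j\le e^\epsilon p_{j'}\qquad\text{for }j\notin S(z),\ j'\in S(z). \tag{1}$$
Pair the Top-$k$ tokens missing from $S(z)$ with the tokens that replace them. This gives $p(S(z))\ge e^{-\epsilon}m_k$, and so $e^{-\epsilon}m_k\,p^{S(z)}\le p$. Averaging gives the same inequality for $\Phi$. The excess bound follows from Lemma 3.3(b),(c).

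**Step 5: Lipschitz constant.** On one simplex, with $S_i=S(z^i)$,
$$\Phi=p^{S_0}+\sum_{i=1}^d\big(x_{\sigma(i)}/h-z^0_{\sigma(i)}\big)\big(p^{S_i}-p^{S_{i-1}}\big).$$
Suppose two consecutive sets differ, and name them $S=C\cup\{a\}$ and $S'=C\cup\{b\}$ with $p_a\ge p_b$. By (1), $p_a\le e^\epsilon p(S')/k\le e^\epsilon p(S)/k$. Thus
$$\|p^S-p^{S'}\|_1=2p_a/p(S)\le2e^\epsilon/k .$$

Now move $x$ at unit speed, so that $|\dot s_j|\le1$. The $\ell_1$ speed of each $p^S$ is the mean absolute deviation of $\dot s$ under $p^S$, which is at most $1$. Since $\Phi$ is a convex combination of these vectors,
$$\|\dot\Phi\|_1\le1+\frac{\sqrt d}h\cdot\frac{2e^\epsilon}k=1+\frac{4e^\epsilon d}\epsilon\le\frac{12d}\epsilon .$$
Any segment splits into finitely many pieces, each inside one closed simplex, so the bound is global. ∎

### B.2 Proof of Theorem 3.5

Define continuous functions
$$g_j(x)=\Phi_j(x)\,\big(s_j(x)-s_{(k)}(x)+R\kappa_k\big)_+ .$$
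A token in $\operatorname{supp}\Phi\setminus\operatorname{supp}g$ has mass at most $e^{-R\kappa_k}p_{(k)}$. It therefore suffices to find a query with $|\operatorname{supp}g|\le(M-d)_+$. Suppose there is none.

For $T\subseteq[L]$ with $(M-d)_+<|T|\le M$, put
$$\mu_T(x)=\Big(\min_{j\in T}g_j(x)-\max_{j\notin T}g_j(x)\Big)_+,$$
where an empty maximum is $0$. If $\mu_T(x)>0$, then $T\subseteq\operatorname{supp}g(x)$, and $T$ is the only set of its size with this coefficient positive. Also, $T=\operatorname{supp}g(x)$ has $\mu_T(x)>0$. So at every query, between $1$ and $d$ coefficients are positive.

Let $u_T=\sum_{j\in T}a_j$ and $F(x)=\sum_T\mu_T(x)u_T$. On the sphere $\|x\|_2=R$, the inequality $g_j>0$ implies $s_j>s_{(k)}-R\kappa_k\ge0$. Hence $\langle F(x),x\rangle>0$ on that sphere.

By compactness, this inequality survives a small perturbation of the vectors $u_T$. Choose one that makes any $d$ or fewer of them linearly independent. Then $F$ has no zero in the ball. By Brouwer's theorem, $x\mapsto-RF(x)/\|F(x)\|_2$ has a fixed point. That point lies on the sphere and has $\langle F(x),x\rangle<0$, a contradiction. ∎

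### B.3 Proof of Corollary 3.6

Sufficiency is Theorem 3.4. For necessity, the centerpoint theorem [16] gives a point such that every closed halfspace containing it holds at least $L/(d+1)\ge k+d$ keys. Move the origin there. A hyperplane holds at most $d$ keys, so $\kappa_k>0$.

If $M<k+d$, then $(M-d)_+\le k-1$. Theorem 3.5 with $R=\log(2M)/\kappa_k$ gives a query with retained mass at most $m_k-p_{(k)}/2$. Scores on this ball differ by at most $2R$, so $p_{(k)}\ge e^{-2R}/L$. By Lemma 3.3(a), every continuous rule has excess at least $e^{-2R}(\log2)/(4L)$. ∎

### B.4 A Fixed-Point Lemma

**Lemma B.1.** Let $n\le N$, and let $g:[-R,R]^n\to\mathbb R_{\ge0}^N$ be continuous with $|\operatorname{supp}g|\le M$ everywhere. There are a point $x$ and a set $A\supseteq\operatorname{supp}g(x)$ with $|A|\le M$ such that, for $c\in[n]$,
$$c\notin A\ \Rightarrow\ x_c=R,\qquad g_c(x)>0\ \Rightarrow\ x_c=-R .$$

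*Proof.* For each integer $\ell\ge1$, the map $x\mapsto(\max\{-R,R-\ell g_c(x)\})_{c\le n}$ has a fixed point $x^\ell$. Pass to a subsequence along which $x^\ell\to x$ and $A=\operatorname{supp}g(x^\ell)$ is constant. By continuity, $\operatorname{supp}g(x)\subseteq A$. If $c\notin A$, then $x^\ell_c=R$ throughout. If $g_c(x)>0$, then $x_c^\ell=-R$ for all large $\ell$. ∎

### B.5 Proof of Theorem 3.7

**Achievability.** If $M\le d$, then $\rho=0$ and there is nothing to prove. Otherwise, apply Theorem 3.4 with $M-d$ slots. Since $m_{M-d}\ge\rho m_k$, the rule satisfies $e^{-\epsilon}\rho m_k\Phi\le p$. Letting $\epsilon\to0$ gives $\rho^*\ge\rho$ and, by Lemma 3.3, the upper bound in (b).

**Sharpness.** Take the keys $e_1,\dots,e_d$ followed by $k$ zero keys, and apply Lemma B.1 to $g=\Phi$ with $n=d$. We compare the unnormalized weights $e^{s_j}$ at the resulting query.

- If $[d]\subseteq A$, the support holds at most $M-d$ zero keys. Its weight is at most $M-d+de^{-R}$, while the Top-$k$ weight is at least $k$.
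- Otherwise, some score equals $R$. The support has weight at most $k+de^{-R}$, while the Top-$k$ weight is at least $e^R$.

In both cases $p(\operatorname{supp}\Phi)\le(\rho+o(1))m_k$ as $R\to\infty$. This proves (a).

This head always has $m_k\ge\bar m:=k/(k+d)$. Lemma 3.3(a),(c) and the uniform continuity of $f$ give
$$\operatorname{Exc}_k(\Phi)\ge f(1-\rho\bar m)-f(1-\bar m)\ge f((1-\rho)\bar m).$$
The last step uses convexity and $f(0)=0$. This proves (b).

**Gaussian keys.** Fix $\delta>0$ and put $r=\sqrt{2\log L}$. The probability that some key has norm above $r+\delta$ is $O(r^de^{-r\delta})=o(1)$.

For a fixed unit query, the number of scores above $r-\delta$ is binomial, with mean at least $e^{r\delta/2}$ for large $L$. By Chernoff's bound, with probability $1-o(1)$ this number is at least $k$ at all $O(r^d)$ points of a $\delta/(r+\delta)$-net of the unit sphere. On both events, every unit query satisfies
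$$r-2\delta\le s_{(k)}\le s_{(1)}\le r+\delta .$$
Hence $p_{(1)}\le e^{3R\delta}p_{(k)}$ on the ball, and Theorem 3.5 gives $\rho^*\le e^{3R\delta}\rho+Me^{-R(r-2\delta)}$. Let $L\to\infty$ and then $\delta\to0$. Together with (a), this proves (c). ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Lower Bound

The head of Appendix B.5 with $k=M$, placed in a subspace of dimension $\min\{d,M\}$, has at most $2M$ keys. It forces excess at least $\frac{\log2}4\min\{1,d/M\}$. It remains to prove a bound of order $1/K$.

Take $M$ keys equal to $e_1$ and $M$ equal to $-e_1$. By symmetry, assume that $\Phi(0)$ gives the second group weight at least $1/2$. Let $t=1/(2K)$ and $q=\Phi(te_1)$. By the Lipschitz condition, $q$ gives that group weight $w\ge1/4$. At this query, the dense weights in the two groups are $\sigma/M$ and $e^{-2t}\sigma/M$, where $\sigma=m_M\ge1/2$.

We use the variational bound [17]
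$$D_{\rm JS}(p\|q)\ge\log2+\tfrac12\sum_j\big[p_j\log D_j+q_j\log(1-D_j)\big],\qquad D_j\in(0,1].$$
It holds because each summand is maximized at $D_j=p_j/(p_j+q_j)$, where equality results.

Put $D=\sigma/(1+\sigma)\in[1/3,1/2]$ and $D'=D^{\exp(2t)}\le4^{-t}D$. On $\operatorname{supp}q$, take $D_j=D$ in the first group and $D_j=D'$ in the second. Elsewhere take $D_j=1$. Each supported token has $p_j\log D_j=(\sigma/M)\log D$, and there are at most $M$ of them. Therefore
$$D_{\rm JS}(p\|q)\ge\log2+\tfrac12\big[\sigma\log D+\log(1-D)\big]+\frac w2\log\frac{1-D'}{1-D}.$$
The first two terms sum to $f(1-\sigma)$. The last logarithm is at least $D-D'\ge(1-4^{-t})/3\ge t/4$. The excess is thus at least $1/(64K)$.

### C.2 Upper Bounds

A constant rule has excess at most $\log2$, which covers all parameter ranges excluded below.

If $d<M$ and $K\ge12d$, apply Theorem 3.4 with $M-d$ slots and $\epsilon=12d/K$. By Lemma 3.3, the excess is at most
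$$f\big(1-e^{-\epsilon}(1-d/M)\big)\le d/M+12d/K .$$

For the remaining bound, let $L>M$ be the actual number of keys. Put
$$u=4d\log(4L),\qquad \eta=u/M,\qquad \theta=36/K,\qquad \tau=\theta\eta,\qquad B=\lceil M/(4d)\rceil .$$
We may assume $\eta\le1/8$ and $\theta\le1/2$.

**Step 1: Choosing the biases.** Let $b_1,\dots,b_L$ be independent nonnegative integers with $\mathbb P(b_j\ge i)=(1-\eta)^i$. Then $\mathbb P(\max_jb_j\ge B)\le Le^{-\eta B}\le1/4$.

For $(x,t)\in\mathbb R^{d+1}$, let $n_j$ be $\lceil(t-s_j(x))/\tau\rceil$ clipped to $[-1,B]$. The vector $n$ is determined by membership in $L(B+1)\le L^2$ closed halfspaces. Since $N$ halfspaces in $\mathbb R^{d+1}$ give at most $\sum_{i\le d+1}\binom Ni$ membership patterns [16], the vector takes at most $(L^2+1)^{d+1}$ values.

Fix one such vector and put $v_j=\tau\max\{n_j,0\}$. With sums over the indices satisfying $n_j<B$, define
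$$X=\sum\mathbf 1[b_j=n_j],\qquad Y=\sum\mathbf 1[b_j\ge n_j],\qquad G=\sum\min\{1,v_j\}\,\mathbf 1[b_j\ge n_j].$$
We have $\mathbb P(b_j=n_j\mid b_j\ge n_j)\le\eta$ and $e^{-2\eta}(1+(e-1)\eta)\le1$, so $\mathbb Ee^{X-2\eta Y}\le1$. Since $Y$ and $G$ are sums of independent $[0,1]$-valued variables, $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ and $\mathbb Ee^G\le e^{2\mathbb EG}$. By Markov's inequality, each of
$$X\le2\eta Y+u,\qquad \mathbb EY\le2(Y+u),\qquad G\le2\mathbb EG+u \tag{2}$$
fails with probability at most $e^{-u}\le(16L^2)^{-(d+1)}$.

A union bound shows that, with probability at least $1/2$, all $b_j<B$ and (2) holds for all $(x,t)$ simultaneously. Fix such biases and write $\tilde s_j=s_j+\tau b_j$. Then $Y$ counts the biased scores in $[t,\infty)$, and $X$ counts those in $[t,t+\tau)$.

**Step 2: The rule.** Let $t=t(x)$ be the $(M+1)$-th largest biased score. Define
$$y_j=\min\{1,(\tilde s_j-t)_+/\tau\},\qquad w_j=y_je^{\max\{s_j,t\}},\qquad W=\sum_jw_j,\qquad\Phi=w/W .$$
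At most $M$ weights are positive. The set $S=\{j:y_j=1\}$ has size $Y-X\le M$, and $Y\ge M+1$. By (2), $X\le3u+2\eta X$. Hence
$$X\le4u,\qquad |S|\ge(1-4\eta)M\ge M/2,\qquad\mathbb EY\le4M .$$

Put $Z=\sum_je^{s_j}$. Tokens outside $S$ have $s_j<t+\tau$, while tokens in $S$ have $w_j=\max\{e^{s_j},e^t\}$. Pairing $S$ with the Top-$|S|$ set gives
$$W\ge Me^t/2,\qquad W\ge e^{-\tau}(1-4\eta)Zm_M\ge Zm_M/4 . \tag{3}$$

**Step 3: Lipschitz constant.** The threshold $t(x)$ is 1-Lipschitz. Along a unit-speed segment, almost everywhere, $|\dot y_j|\le2/\tau$, and $\dot y_j=0$ unless $0<y_j<1$. Thus $\|\dot w\|_1\le W+(8u/\tau)e^{t+\tau}$. By (3),
$$\|\dot\Phi\|_1\le2\|\dot w\|_1/W\le2+32e^\tau/\theta\le36/\theta=K .$$

**Step 4: Distortion from the biases.** Let $w'_j=y_je^{s_j}\le w_j$, and define $\omega$ by $W':=\sum_jw'_j=(1-\omega)W$. For $n_j<B$ we have $v_j\ge(t-s_j)_+$, so $W-W'\le e^tG$.

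For the fixed vector $n$, put $\xi_j=\mathbb P(b_j\ge n_j)\le e^{-v_j/\theta}$. Since $ve^{-v/(4\theta)}\le2\theta$ and $\theta\le1/2$, we have $v_j\xi_j\le2\theta\sqrt{\xi_je^{-v_j}}$. The Cauchy–Schwarz inequality gives
$$\mathbb EG\le2\theta\sqrt{\mathbb EY\cdot Ze^{-t}}\le4\theta\sqrt{MZe^{-t}} .$$
By (3), $W^2\ge Me^tZm_M/8$. Using (2), we obtain
$$\omega\le\frac{8\theta\sqrt{Me^tZ}+ue^t}W\le\frac{23\theta}{\sqrt{m_M}}+2\eta . \tag{4}$$

**Step 5: JS loss.** Let
$$\varphi(m)=\log2-f(1-m)=\tfrac12\int_0^m\log(1+1/v)\,dv .$$
This function is increasing and concave, with $\varphi(0)=0$. Moreover $\varphi(m)\le\sqrt m$, because $\log(1+z)\le\sqrt z$.

The map $q\mapsto\log2-D_{\rm JS}(p\|q)$ is concave and nonnegative, and $\Phi$ is a mixture giving weight $1-\omega$ to $w'/W'$. Since $w'/Z\le p$, Lemma 3.3(b) and (3) yield
$$\log2-D_{\rm JS}(p\|\Phi)\ge(1-\omega)\varphi(W'/Z)\ge(1-\omega)^2e^{-\tau}(1-4\eta)\varphi(m_M).$$
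By (4), the excess at every query is at most
$$(2\omega+\tau+4\eta)\sqrt{m_M}\le47\theta+8\eta=O\Big(\frac1K+\frac{d\log L}M\Big).\qquad∎$$

## Appendix D. Proofs for Moving Keys

### D.1 Proof of Theorem 4.2

**Lower bounds.** Fix a score rule and $h\in[0,1)$. For $x\in[-R,R]^{M+1}$, put
$$r=\operatorname{softmax}(x_1,\dots,x_{M+1},-R,\dots,-R),\qquad p=he_1+(1-h)r,\qquad q=\Phi(\log p).$$
Apply Lemma B.1 with $n=N=M+1$ to $g=(q_1,\dots,q_M,\sum_{j>M}q_j)$. Since $|A|\le M$, some coordinate of $x$ equals $R$. Every token in $\operatorname{supp}q$ has logit $-R$ in $r$. Hence
$$p(\operatorname{supp}q)\le h+Me^{-2R}. \tag{5}$$

As $R\to\infty$, the first $M+1$ tokens carry mass $1-o(1)$. Keeping token 1 and the heaviest $k-1$ of the next $M$ shows that
$$\alpha_k\le(1-h)\frac{M-k+1}M+o(1).$$
Let $a<1-k/M$. Whenever $1-h<Ma/(M-k+1)$, the row has $\alpha_k\le a$ for large $R$. Lemma 3.3(a) and (5) then give $\Psi(a)\ge f(1-h)$. Letting $1-h$ increase to $Ma/(M-k+1)$ proves the first lower bound.

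For the second, take $h=0$. Since $g(x)\ne0$, some coordinate of $x$ equals $-R$. So $M$ tokens carry mass $1-o(1)$, and $\alpha_k\le1-k/M+o(1)$. By (5), $\Psi(a)=\log2$ for $a>1-k/M$.

**Upper bound.** Choose $a<a'<a''<1-k/M$. If $\alpha_k\le a''$, then
$$p_{(1)}\ge(1-a'')/k>1/M\ge p_{(M)} .$$
The distribution $Q_t\propto((p_j-t)_+)_j$ is therefore well defined and continuous for $t\in[p_{(M+1)},p_{(M)}]$. It is $M$-sparse, and it is $(M-1)$-sparse at $t=p_{(M)}$. Define $\Phi$ according to the value of $\alpha_k$:

- On $[0,a]$, use $Q_t$ with $t=p_{(M+1)}$.
- On $[a,a']$, move $t$ linearly from $p_{(M+1)}$ to $p_{(M)}$.
- On $[a',a'']$, interpolate linearly from $Q_{p_{(M)}}$ to $e_1$.
- On $[a'',1]$, use $e_1$.

This rule is continuous and $M$-sparse.

Suppose $\alpha_k\le a$, so that $t=p_{(M+1)}\le a/(M-k+1)$. The vector with entries
$$\frac{p_{(1)}}{p_{(1)}-t}\,(p_j-t)_+$$
is proportional to $\Phi$. It is dominated by $p$, with equality at the heaviest token. Its total mass is at least $m_k-(k-1)t\ge1-Ma/(M-k+1)$. Lemma 3.3(b) completes the proof. ∎

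### D.2 Proof of Proposition 4.3

The vector $r$ is $(M-1)$-sparse, so $\Phi$ is $M$-sparse. With $t=p_{(M)}\le\alpha_k/(M-k)$,
$$1-\nu\le\alpha_k+kt\le\frac M{M-k}\alpha_k .$$
Under the stated condition, $\nu\ge\lambda$ and $\nu\Phi=r\le p$. Lemma 3.3(b) gives the loss bound.

Move the scores along a segment with $\|\dot s\|_\infty\le1$, and put $\bar s=\sum_jp_j\dot s_j$. Almost everywhere, $\dot t=t(\dot s_i-\bar s)$ for some token $i$ with $p_i=t$. For $p_j>t$,
$$|\dot r_j|=\big|(p_j-t)(\dot s_j-\bar s)+t(\dot s_j-\dot s_i)\big|\le2p_j .$$
Where $r_j=0$, we have $\dot r_j=0$ almost everywhere. Hence $\|\dot r\|_1\le2$. Both branches of the definition of $\Phi$ then give $\|\dot\Phi\|_1\le2\|\dot r\|_1/\lambda\le4/\lambda$.

Finally, let every token embedding move by at most $\delta$. Each value has norm at most $\gamma C_W$ and moves by at most $C_W\delta$. Each score moves by at most $2\gamma C_W^2\delta/\sqrt d$. Each output therefore moves by at most
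$$C_W\delta+\gamma C_W\cdot\frac4\lambda\cdot\frac{2\gamma C_W^2\delta}{\sqrt d},$$
which is the claimed bound. ∎
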